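# Less Hashing, Same Collisions? A Sharp Load Threshold for Double Hashing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Double hashing derives the $k$ table locations of a key from two random hash values. It has been shown to match fully random hashing in several data structures, one structure at a time. We determine when it reproduces the entire *collision pattern*: the hypergraph of keys and cells, with the addresses of the cells forgotten. Fix $k>t\ge2$. Suppose that keys are hashed independently, and that any $t$ of the $k$ locations of a key are independent and uniform. At every constant load below an explicit threshold, the pattern is within total variation distance $o(1)$ of the fully random pattern, once both are conditioned on the constant-probability event that no key repeats a cell and no two keys share two cells. For $t\ge3$ and partitioned tables, no conditioning is needed. Above the threshold, every scheme that uses only $t$ table-sized hash values per key is at distance $1-o(1)$. For double hashing modulo a prime with three locations, the threshold is $0.9179\ldots$ keys per cell.

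**Keywords:** double hashing; random hypergraphs; sharp thresholds; total variation distance

## 1. INTRODUCTION

Bloom filters, Count-Min sketches, cuckoo hash tables and many other data structures give each key $k$ locations in a table. Analyses usually take these locations to be independent, while implementations often compute them by double hashing, as $h_1(x)+ih_2(x)$. Kirsch and Mitzenmacher [9] proved that this shortcut preserves the asymptotic false positive probability of a Bloom filter. Results of the same kind are known for open addressing [14], balanced allocations [15], and the load thresholds of cuckoo hashing [12, 17]. Each has its own proof. Mitzenmacher [16] asked whether a general principle could replace these separate analyses, and also where double hashing really differs from fully random hashing.

We address both questions through the *collision pattern*, which records which locations of which keys coincide. The answers of a Bloom filter, the course of a peeling algorithm and the rank of a retrieval system all depend only on this pattern. If two schemes give nearly the same distribution of patterns, then they behave alike in every such structure, whatever statistic one measures.

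For fixed $k>t\ge2$ we find a threshold $\lambda^*(k,t)$ for the average number of locations per cell. Below it, every scheme that hashes keys independently to $t$-wise independent locations gives asymptotically the fully random distribution of patterns. In general this requires conditioning on the absence of repeated cells and double collisions, an event of constant probability. Above the threshold, no scheme based on $t$ hash values has this property. Double hashing modulo a prime is therefore optimal in this sense among all ways of using two hash values. For $k=3$, the result covers every load below the cuckoo hashing threshold.

The proof views the addresses as hidden labels that an observer of the pattern might try to detect. We first let the labels be independent, and show that the relative entropy between the two models is sublinear. We then pass to distinct labels by an interpolation. Finally, we show that sublinear relative entropy at one load forces vanishing total variation distance, with the conditioning above, at all smaller loads.

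Several ingredients come from earlier work. The first step follows the cavity scheme of Aizenman, Sims and Starr [1], which has been applied to planted problems [4] and to sparse linear systems [3]. For classes of planted problems over a fixed alphabet, contiguity is known up to a threshold given by a variational formula [5]. Here the alphabet is as large as the table, the labels form a permutation, and the constraint is an arbitrary $t$-wise independent distribution, so those results do not apply. In the last step, $t$-wise independence cancels all sparse terms of an expansion, as in Kothari, Mori, O'Donnell and Witmer [10]. Low-degree estimates have been combined with noise to bound total variation distance in other models by Hsieh et al. [8] and by Chen and Li [2].

## 2. SCHEMES, PATTERNS, AND THE THRESHOLD

Throughout, $k>t\ge2$ are fixed, logarithms are natural, and $m\to\infty$. A *scheme* is a distribution $\mu$ on $[m]^k$, defined for infinitely many $m$. It is *$t$-wise independent* if any $t$ coordinates are uniform on $[m]^t$. Each of $n$ keys receives an independent sample from $\mu$.

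We allow two layouts. In the *partitioned* layout, each of the $k$ positions has its own table of $m$ cells. In the *shared* layout, all positions use one table of $m$ cells. Let $\kappa\in\{1,k\}$ be the number of positions per table. The *load* is $\kappa n/m$.

The *pattern* is the partition of $[n]\times[k]$ in which two pairs (key, position) are equivalent when they use the same cell. We write $P_n$ for its law under $\mu$, and $Q_n$ for its law under the uniform distribution $u$ on $[m]^k$. A pattern is *simple* if no key uses a cell twice and no two keys share two cells.

For $\xi>0$, let $q=1-e^{-\xi}$, $Z\sim\mathrm{Po}(\xi)$ and $Y\sim\mathrm{Bin}(k,q)$, and put
$$g(\xi)=\Pr(\mathrm{Bin}(k-1,q)\ge t),\qquad \Psi(\xi)=1-\frac1{\mathbf E[Z\mid Z>1]}-\frac t{\mathbf E[Y\mid Y>t]}.$$
The function $\Psi$ increases strictly from $\frac12-\frac t{t+1}<0$ to $1-\frac tk>0$. Let $\xi^*$ be its zero, and define
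$$\lambda^*=\lambda^*(k,t)=\xi^*/g(\xi^*).$$

**Theorem 2.1.** *Consider a $t$-wise independent scheme in either layout, and suppose that $\kappa n/m\to\lambda\in(0,\lambda^*)$.*

1. *The probability of a simple pattern is bounded away from zero under both $P_n$ and $Q_n$, and*
$$d_{\rm TV}\big(P_n(\,\cdot\mid\text{simple}),\,Q_n(\,\cdot\mid\text{simple})\big)\to0.$$
2. *If $t\ge3$ and the layout is partitioned, then $d_{\rm TV}(P_n,Q_n)\to0$.*

**Theorem 2.2.** *Consider any scheme whose support has size at most $m^{t+o(1)}$, in either layout, and suppose that $\kappa n/m\to\lambda\in(\lambda^*,\infty)$. Then the support of $P_n$ has $Q_n$-probability $o(1)$.*

**Remark 1.** The conditioning cannot be dropped for double hashing, since with constant probability two keys receive the same pair $(h_1,h_2)$. Theorem 2.2 remains true after the conditioning.

**Remark 2.** The number $\lambda^*/k$ equals Lelarge's threshold [13] for assigning to each edge of a random $k$-uniform hypergraph $k-t$ of its vertices, with no vertex used twice. We do not use that result.

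We need two elementary lemmas. For a Poisson or binomial variable $V$, write $e_h(V)=\mathbf E[V-h\mid V>h]$. By log-concavity, $\Pr(V=h+1\mid V>h)$ is nondecreasing in $h$. Hence $e_h(V)$ is nonincreasing in $h$, and $\Pr(V=h+1\mid V>h)\le1/e_h(V)$.

**Lemma 2.1.** *Let $V$ be Poisson or binomial, let $h\ge1$ satisfy $\Pr(V>h)>0$, and let $(\gamma_j)_{j\ge0}$ be nondecreasing with $\gamma_j=0$ for $j<h$. Then*
$$\mathbf E\sum_{j<V}\gamma_j\le\Big(1-\frac h{\mathbf E[V\mid V>h]}\Big)\mathbf E[V\gamma_{V-1}].$$

*Proof.* By linearity it suffices to take $\gamma_j=\mathbf 1(j\ge l)$ with $l\ge h$. The two expectations are then $\mathbf E(V-l)^+$ and $\mathbf E[V;V>l]$. Their ratio is $e_l/(e_l+l)\le e_h/(e_h+h)$. ∎

**Lemma 2.2.** *Let $\xi_0=\lambda$ and $\xi_{r+1}=\lambda g(\xi_r)$. This sequence decreases to the largest solution $\xi_\infty$ of $\xi=\lambda g(\xi)$. If $\lambda<\lambda^*$ then $\xi_\infty<\xi^*$, and if $\lambda>\lambda^*$ then $\xi_\infty>\xi^*$.*

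*Proof.* The first claim holds because $g\le1$ is continuous and increasing. If $\lambda>\lambda^*$, then $\lambda g(\xi^*)>\xi^*$, so there is a solution beyond $\xi^*$. For the remaining claim, we show that $\xi/g(\xi)$ is nondecreasing on $[\xi^*,\infty)$. Differentiating through $q$ gives
$$\frac{\xi g'(\xi)}{g(\xi)}=\frac{2\Pr(Z=2)}{\mathbf E[Z;Z>1]}\cdot\frac{t(t+1)\Pr(Y=t+1)}{\mathbf E[Y;Y>t]}\le\frac1{e_1(Z)}\cdot\frac t{e_t(Y)}.$$
The inequality $\Psi(\xi)\ge0$ rearranges to $e_1(Z)e_t(Y)\ge t$, so the right side is at most one. ∎

## 3. ABOVE THE THRESHOLD

We start with the easier theorem, which explains the threshold. A collision accounts for one hash value's worth of coincidence, and each key has only $t$ values to spend.

*Proof of Theorem 2.2.* For a set $F$ of keys, let $\mathrm{coll}(F)$ be $k|F|$ minus the number of cells that $F$ uses. We claim that, for some $\delta>0$, the fully random pattern has with high probability a set $F$ such that
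$$\mathrm{coll}(F)\ge t|F|+\delta n.\tag{1}$$
This suffices. A given pattern on $F$ has $Q_n$-probability at most $m^{-\mathrm{coll}(F)}$, and the scheme can produce at most $m^{(t+o(1))|F|}$ patterns on $F$. So the probability that some $F$ satisfies (1) with a producible pattern is at most $2^nm^{-\delta n+o(n)}=o(1)$.

To prove the claim, call every cell *$0$-live* for each of its keys. A key is *$r$-live* for one of its cells if at least $t$ of its other cells are $r$-live for it. A cell is *$(r+1)$-live* for one of its keys if another of its keys is $r$-live for it. These conditions become stricter as $r$ grows. Let $F$ consist of the keys that have more than $t$ cells that are $(r+1)$-live for them. If at least two keys are $(r+1)$-live for a cell, then all of those keys belong to $F$.

The fully random hypergraph converges locally, in probability, to the tree in which each cell has $\mathrm{Po}(\lambda)$ further keys. There, the number of keys that are $r$-live for a cell is $\mathrm{Po}(\xi_r)$. Since there are about $kn/\lambda$ cells, with high probability
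$$\frac{\mathrm{coll}(F)-t|F|}n\ge\frac k\lambda\mathbf E(\mathrm{Po}(\xi_{r+1})-1)^+-t\Pr\big(\mathrm{Bin}(k,1-e^{-\xi_r})>t\big)-o(1).$$
At $\xi=\xi_\infty$ we have $(k/\lambda)\mathbf E[Z;Z>1]=kq\,g(\xi)=\mathbf E[Y;Y>t]$. Hence, as $r\to\infty$, the main terms tend to $kq\,g(\xi_\infty)\Psi(\xi_\infty)$, which is positive by Lemma 2.2. A large fixed $r$ gives (1). ∎

## 4. A GENERAL FRAMEWORK

From now on $\mu$ is $t$-wise independent. We call the address of a cell its *label*, and introduce a model in which labels may be missing or repeated.

### 4.1. The Relaxed Model

The parameters are $\alpha\in[0,1]$, $\beta\ge0$ and $z>0$. For each table and each label in $[m]$, independently, we create an *original* cell with probability $\alpha$, and also $\mathrm{Po}(\beta)$ *copies*. Each cell receives an independent uniform name in $[0,1]$, and $\sigma$ maps names to labels. On each $k$-tuple $e$ of cells from the appropriate tables we independently place $\mathrm{Po}(zm\,\mu(\sigma e))$ keys.

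The *observation* $O$ consists of the names, tables and kinds of the cells, together with the keys. It does not include $\sigma$. Under the *reference law*, the cells are the same but every tuple carries $\mathrm{Po}(zm^{1-k})$ keys. Let $D(\alpha,\beta,z)$ be the relative entropy of the law of $O$ from the reference law. By data processing, $D$ is nondecreasing in each argument.

If $\alpha=1$ and $\beta=0$, then given the pattern, names are assigned uniformly under both laws. Thus
$$D(1,0,z)=\mathbf E\,\mathrm{KL}(P_N\Vert Q_N),\qquad N\sim\mathrm{Po}(zm).\tag{2}$$

Put $a=\alpha+\beta$ and $\ell=za^{k-1}$. Our estimates are uniform for $(\log m)^{-2}\le a\le2$ and $\ell$ in a compact subset of $(0,\infty)$. A quantity is *negligible* if it is $O(m^{-c})$ for a constant $c>0$, and $A\approx B$ means that $A-B$ is negligible. The notation $\tilde O$ hides powers of $\log m$. Except with probability $\exp(-m^{\Omega(1)})$, every table has $am(1\pm m^{-1/3})$ cells. In particular, empty tables can be ignored.

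### 4.2. Probes and Stars

For a nonempty set $B$ of positions, let $\mu_B$ be the marginal of $\mu$ on $B$. For $i\notin B$, let $\mu_B^{i,x}$ be this marginal conditioned on coordinate $i$ being $x$. Let $\nu$ be either distribution, where $x$ is uniform and independent of the model. By pairwise independence, every coordinate of $\nu$ is uniform.

A *$\nu$-probe* is a $B$-tuple $e$ of cells chosen with probability proportional to $\nu(\sigma e)$, or uniformly if all these weights vanish. The normalized total weight $W_\nu=a^{-|B|}\sum_e\nu(\sigma e)$ satisfies
$$\mathbf E(W_\nu-1)^2=\tilde O(1/m).\tag{3}$$
Indeed, $W_\nu=\mathbf E_{y\sim\nu}\prod_{j\in B}(n_j(y_j)/a)$, where $n_j(y_j)$ counts the cells with label $y_j$ in the table of position $j$. In the first and second moments, a product involving distinct (table, label) pairs has mean one. A repetition has probability $O(1/m)$, and the product then has mean $\tilde O(1)$.

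An *experiment* is a random list of such probes. We first choose its *shape*, meaning the number, types and arrangement of the probes. We then choose their labels $x$, each uniform given the shape but with arbitrary dependence between them. These choices are independent of the model. Finally we draw the probes, independently given $\sigma$ and the labels. The output consists of the shape and the probes; the labels stay hidden. In our experiments, every fixed moment of the number of probes is bounded.

A *branch* at label $x$ of table $\tau$ is obtained by choosing a position $i$ of $\tau$ uniformly and drawing a $\mu^{i,x}_{[k]\setminus i}$-probe. A *star* at $x$ consists of $\mathrm{Po}(\kappa\ell)$ independent branches at $x$.

The *deficiency* $\Delta(U\mid O)$ of an experiment $U$ is the conditional relative entropy, given $O$ and the shape, of its probes from independent uniform tuples of cells. It is nonnegative, and at most $O(\log m)$ per probe. For experiments with independent shapes,
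$$\Delta(U,U'\mid O)-\Delta(U'\mid O)=\Delta(U\mid O,U')=\Delta(U\mid O)+I(U;U'\mid O).\tag{4}$$

We repeatedly use the following continuity property.

> **(C)** Changing the joint law of an experiment and its conditioning variables by $\delta$ in total variation changes its conditional entropy and its deficiency by $O(\sqrt\delta\log m)$.

To see this, couple the two laws optimally and condition on whether the samples agree. This costs $O(\sqrt\delta)$ entropy. The contributions of agreement are identical. Those of disagreement are $O(\sqrt\delta\log m)$ by Cauchy–Schwarz, since the description length of an experiment has second moment $O(\log^2m)$.

### 4.3. Derivatives

Let $X$ be a star at a uniform label $x$ of table $\tau$, and put $s_\tau=\Delta(X\mid O)$. Let $s_\tau^-$ be the same quantity when the original cell of $\tau$ with label $x$ is forced to be absent. Write $v_B$ for a $\mu_B$-probe, and put $J=\Delta(v_{[k]}\mid O)$.

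**Lemma 4.1.** *We have*
$$\frac1m\partial_\beta D\approx\sum_\tau s_\tau,\qquad\frac1m\partial_\alpha D\approx\sum_\tau s^-_\tau,\qquad\frac z{am}\partial_zD\approx\ell J.$$

*Proof.* Write $D$ as an average over the numbers of cells, and differentiate the Poisson weights. By the chain rule, $\partial_\beta D/m$ is the sum over $\tau$ of the conditional relative entropy, given $O$, of the keys at one additional copy with a uniform label $x$. Differentiating the binomial weights gives the same formula for $\partial_\alpha D/m$, with the original at $x$ absent from $O$.

The keys that use the new cell only in position $i$ form $\mathrm{Po}(\ell W_\nu)$ independent $\nu$-probes, where $\nu=\mu^{i,x}_{[k]\setminus i}$. By pairwise independence, the expected number of keys that use it more than once is $\tilde O(1/m)$. Removing one original changes $W_\nu$ by $\tilde O(1/m)$ in expectation. So by (3), the list of new keys, in random order, is at negligible distance from a star.

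Under the reference law, a list of $d$ keys has log-probability $d\log(zm^{1-k})-\log d!-\kappa\ell$, up to an error of negligible expectation. The same holds for a star whose probes are replaced by uniform tuples. The first two formulas now follow from (C).

Raising $z$ adds independent Poisson keys. Which keys are the new ones has the same conditional law in both models, so the chain rule gives
$$\frac z{\ell am}\partial_zD=(am)^{-k}\,\mathbf E\sum_e\big(\rho(e)\log\rho(e)-\rho(e)+1\big),\qquad\rho(e)=m^k\,\mathbf E[\mu(\sigma e)\mid O].$$
The terms $-\rho(e)+1$ contribute negligibly. Let $w=\mathbf E[W_\mu\mid O]$, and tilt the model by $W_\mu/\mathbf EW_\mu$. Under the tilted law, $v_{[k]}$ has conditional distribution $\rho(e)/((am)^kw)$ given $O$. The remaining terms therefore equal
$$\mathbf E[W_\mu]\big(k\log(am)-H_{\rm tilted}(v_{[k]}\mid O)\big)+\mathbf E[w\log w].$$
By (3) and (C), this is $\approx J$. ∎

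### 4.4. Expanding a Probe

To *expand* a $\nu$-probe is to discard it, draw hidden labels $y\sim\nu$, and output an independent star at each $y_j$. When all cells are copies, expansion preserves information.

**Lemma 4.2.** *Let $\alpha=0$.*

1. *If $(U,U')$ is an experiment and $\hat U'$ is obtained by expanding every probe of $U'$, then $H(U\mid O,U')\approx H(U\mid O,\hat U')$.*
2. *If $X$ is a star at a uniform label, with shape and label independent of those of $U$, then $I(U;X\mid O)\approx0$.*
3. *Let $y\sim\mu$, let $X_j$ be a star at $y_j$ for each $j$, and write $X_B=(X_j)_{j\in B}$. For nonempty $B$ and $i\notin B$,*
$$\Delta(v_{B\cup i}\mid O)-\Delta(v_B\mid O)\approx I(X_i;X_B\mid O).$$

**Remark 3.** For a fixed shape with $p$ probes, the proof bounds the errors by $m^{-c}$ times a polynomial in $p$. They can therefore be averaged over all the shapes that we use.

*Proof.* Fix the shape, and consider one $\nu$-probe $v$. By (3), the joint law of the model and $v$ is at negligible distance from the measure that gives each tuple $e$ of distinct cells the weight $a^{-|B|}\nu(\sigma e)$.

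The cells form a Poisson process of intensity $a$ per label. The Mecke formula [11, Chapter 4] says that summing over distinct points of a Poisson process is, in expectation, the same as integrating over added points. Our measure is thus exactly the law of the model enlarged by fresh cells with labels $y\sim\nu$, with $v$ the tuple of fresh cells.

The expected number of keys that use fresh cells in two or more positions is $\tilde O(1/m)$. By (3), the other keys at the fresh cells are at negligible distance from independent stars into the old model. The fresh cells raise the normalized weight of any other probe by $\tilde O(1/m)$ in expectation, because its coordinates are uniform. So the other probes may also be drawn from the old model.

Up to negligible distance, then, the enlarged observation with $v$ marked is the old observation together with the expansion of $v$, apart from independent names and orderings. By (C), conditioning on $v$ or on its expansion gives the same entropy to any collection of the other probes, up to a negligible error. Applying this to one probe at a time, with the chain rule, proves part 1.

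A star at a uniform label is the expansion of a $\mu_{\{i\}}$-probe. That probe is a uniformly chosen cell, independent of $U$ given $O$. This proves part 2.

For part 3, factor the weight of a tuple as
$$a^{-|B|-1}\mu_{B\cup i}(\sigma e)=(am)^{-1}\cdot a^{-|B|}\mu_B^{i,\sigma(e_i)}(\sigma e_B),$$
and apply the Mecke formula to $e_i$ alone. This cell becomes a fresh cell with a uniform label $x$ and a star $X$, and the rest of the tuple becomes a $\mu_B^{i,x}$-probe $K$. The fresh cell is exchangeable with the other cells of its table, so by itself it has no deficiency. Hence $\Delta(v_{B\cup i}\mid O)\approx\Delta(K\mid O,X)$.

Averaging $\mu_B^{i,x}$ over $x$ gives $\mu_B$, so (3) and (C) give $\Delta(K\mid O)\approx\Delta(v_B\mid O)$. By (4), the required difference is $\approx I(K;X\mid O)$. Expanding $K$ finishes the proof. ∎

## 5. INDEPENDENT LABELS

We now show that, below the threshold, growing the table at a fixed load creates almost no relative entropy.

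**Theorem 5.1.** *Fix $\beta\in(0,2]$ and $z>0$ with $\kappa z\beta^{k-1}<\lambda^*$. Then $D(0,\beta,z)=o(m)$.*

*Proof.* Keep $\ell=z\beta^{k-1}$ and $\lambda=\kappa\ell$ fixed, and let $G(b)=D(0,b,\ell b^{1-k})$. Put $b_0=(\log m)^{-2}$. By convexity of relative entropy we may reveal $\sigma$, which gives $G(b_0)=O(b_0m\log m)=o(m)$. It suffices to show that $G'(b)\le o(m)$ uniformly on $[b_0,\beta]$.

With $X_1,\dots,X_k$ as in Lemma 4.2, define
$$T=\sum_iH(X_i\mid O)-H(X_{[k]}\mid O),\qquad I_i=I(X_i;X_{[k]\setminus i}\mid O).$$
Part 3 of that lemma gives $J\approx T$, and shows that a branch in position $i$ has deficiency $\approx T-I_i$. Let $K_1,K_2,\dots$ be branches at a common uniform label of $\tau$, let $d\sim\mathrm{Po}(\lambda)$, and put
$$V_\tau=\mathbf E\sum_{j\le d}I(K_j;K_1,\dots,K_{j-1}\mid O).$$
By (4), $s_\tau\approx V_\tau+\ell\sum_{i\in\tau}(T-I_i)$, where the sum is over the positions that use $\tau$. Lemma 4.1 now yields
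$$\frac{G'(b)}m\approx\sum_\tau s_\tau-(k-1)\ell J\approx\sum_\tau V_\tau+\ell T-\ell\sum_iI_i.\tag{5}$$
We bound the first two terms by multiples of the third.

*Discarding dead branches.* Let $X^r$ be a star expanded $r$ times, and $K^r$ a branch expanded $r+1$ times. Thus $K^r$ consists of $k-1$ stars $X^r$, and $X^{r+1}$ consists of $\mathrm{Po}(\lambda)$ branches $K^r$. As in Section 3, call every $X^0$ live, call $K^r$ live if at least $t$ of its stars are live, and call $X^{r+1}$ live if one of its branches is live. Otherwise call them dead. This depends only on the shape, and $X^{r+1}$ has $\mathrm{Po}(\xi_r)$ live branches.

Given $\sigma$ and a dead shape, the law of the output does not depend on the label $x$ at the root. This follows by induction. A dead star has only dead branches. In a dead branch, the outputs of the dead stars do not depend on their labels, and the labels of the at most $t-1$ live stars are independent of $x$.

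By Lemma 2.2, we can fix $r$ with $\xi:=\xi_r<\xi^*$. Let $Z$ and $Y$ correspond to this $\xi$. By part 1 of Lemma 4.2 and the symmetry of mutual information, we may expand everything in $V_\tau$, $T$ and $I_i$ a total of $r+1$ times.

By parts 1 and 2, a star $X^{r+1}$ at an independent uniform label has negligible mutual information, given $O$, with the rest of an experiment. This remains true if we condition its shape on an event of constant probability, since the mutual information is an average of nonnegative terms over shapes. A dead branch can be moved to its own independent label without changing the joint law of the outputs. By the chain rule, all dead branches $K^r$ may therefore be discarded from $V_\tau$, $T$ and $I_i$ at negligible cost.

*The bound at a cell.* Let $L_1,L_2,\dots$ be copies of $K^r$, conditioned to be live, at a common uniform label of $\tau$. Put $\gamma_j=I(L_{j+1};L_1,\dots,L_j\mid O)$. Then $\gamma_0=0$, and $\gamma_j$ is nondecreasing by exchangeability. We have $V_\tau\approx\mathbf E\sum_{j<Z}\gamma_j$. For a branch $K$ and a star $X$ at a common uniform label of $\tau$, we also have
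$$\ell\sum_{i\in\tau}I_i\approx\lambda\,I(K;X\mid O)\approx\xi\,\mathbf E\gamma_Z=\mathbf E[Z\gamma_{Z-1}],$$
where the second step uses that $K^r$ is live with probability $\xi/\lambda$. Lemma 2.1 with $h=1$ gives
$$\sum_\tau V_\tau\le\Big(1-\frac1{\mathbf E[Z\mid Z>1]}\Big)\ell\sum_iI_i+o(1).\tag{6}$$

*The bound at a key.* Let $\bar X_i$ be the list of live branches of $X_i^{r+1}$, conditioned to be nonempty. Let $\gamma'_j$ be the average of $I(\bar X_i;\bar X_B\mid O)$ over all $B$ of size $j$ and all $i\notin B$. This sequence is nonnegative and nondecreasing. For $j<t$, the label $y_i$ is independent of $y_B$, so $\gamma'_j\approx0$, and we replace these terms by zero.

The live stars among $X_1^{r+1},\dots,X_k^{r+1}$ form a uniformly random set of size $Y$. Applying the chain rule in random order gives $T\approx\mathbf E\sum_{j<Y}\gamma'_j$, while $\sum_iI_i\approx\mathbf E[Y\gamma'_{Y-1}]$. Lemma 2.1 with $h=t$ gives
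$$T\le\Big(1-\frac t{\mathbf E[Y\mid Y>t]}\Big)\sum_iI_i+o(1).\tag{7}$$

Combining (5), (6) and (7), we obtain $G'(b)/m\le\Psi(\xi)\,\ell\sum_iI_i+o(1)$. Since $\Psi(\xi)<0$ and $I_i\ge0$, the theorem follows. ∎

## 6. DISTINCT LABELS

In a real table, each address occurs exactly once. We reach that model by gradually trading copies for originals. The next lemma says that adding an original costs hardly more than adding a copy. In this section $z$ is fixed and $\varepsilon=(\log m)^{-4}$.

**Lemma 6.1.** *For every fixed $\eta>0$, uniformly for $1\le\alpha+\beta\le2$,*
$$s_\tau^-\big((1-\varepsilon)\alpha,\beta\big)\le s_\tau(\alpha,\beta)+\eta\,s_\tau^-(\alpha,\beta)+o(1).$$

*Proof.* Give names to the absent originals too, and include these names in $O$. This adds no information. Let $X$ be a star at a uniform label $x$ of $\tau$, and let $c$ be the name of the original with that label, whether present or absent. Given $O$, the name $c$ is uniform among $m$ possibilities. Let $\pi$ be its conditional law given $(O,X)$.

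Let $S$ contain each original name, in every table, independently with probability $\varepsilon$. Condition on the event $c\in S$, which is independent of the model, $x$ and $X$. Deleting the cells of $S$ produces the model with parameters $((1-\varepsilon)\alpha,\beta)$ in which the original at $x$ is absent. The star $X$ can be coupled to a star of that model with failure probability $O(\varepsilon)$. By (C) and data processing,
$$s_\tau^-\big((1-\varepsilon)\alpha,\beta\big)\le s_\tau(\alpha,\beta)+I(X;S\mid O,\,c\in S)+o(1).$$

Given $(O,X)$ and the event $c\in S$, the law of $S$ has density $\pi(S)/\varepsilon$ with respect to its unconditioned law. Jensen's inequality, applied to the elements of $S$ other than $c$, gives
$$I(X;S\mid O,\,c\in S)\le\mathbf E\Big[\log\frac{\pi(S)}\varepsilon\ \Big|\ c\in S\Big]\le\mathbf E\log\Big(1+\frac{\pi(c)}\varepsilon\Big).$$
The right side is at most
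$$O(\log\log m)\cdot\Pr\big(\pi(c)>m^{-1/2}\big)+o(1).\tag{8}$$

To bound this probability, observe that $\mathbf E\log(m\pi(c))=I(c;X\mid O)\le\Delta(X\mid O,c)$, and that the negative part of $\log(m\pi(c))$ has mean at most one. Thus
$$\Pr\big(\pi(c)>m^{-1/2}\big)\le\frac{2\Delta(X\mid O,c)+2}{\log m}.$$
Let $O^-$ be $O$ with the cell $c$ removed. Up to negligible distance, $X$ avoids $c$, and the keys at $c$, if it is present, form a second star $X'$ at $x$. Therefore $\Delta(X\mid O,c)\le\Delta(X,X'\mid O^-)+o(1)$.

Let $\Delta_j=O(j\log m)$ be the deficiency, given $O^-$, of $j$ branches at $x$, and let $p_j=\Pr(\mathrm{Po}(\kappa\ell)=j)$. Then $s_\tau^-(\alpha,\beta)=\sum_jp_j\Delta_j$. By Cauchy–Schwarz,
$$\Delta(X,X'\mid O^-)\le\sum_j2^jp_j\Delta_j\le\Big(s_\tau^-\sum_j4^jp_j\Delta_j\Big)^{1/2}=O\Big(\sqrt{s_\tau^-\log m}\Big).$$
So (8) is $O\big(\log\log m\,\sqrt{s_\tau^-/\log m}\big)+o(1)$, which is at most $\eta s_\tau^-+o(1)$. ∎

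**Theorem 6.1.** *If $\kappa n/m\to\lambda<\lambda^*$, then $\mathrm{KL}(P_n\Vert Q_n)=o(m)$.*

*Proof.* Choose $z$ with $\lambda<\kappa z<\lambda^*$. Choose $\eta\in(0,1/3)$ so small that $\bar\beta=\eta+1/(1-\eta)$ satisfies $\kappa z\bar\beta^{k-1}<\lambda^*$. Sum Lemma 6.1 over $\tau$, and integrate over the parallelogram
$$\mathcal R=\Big\{\Big(\alpha,\ b+\frac{1-\alpha}{1-\eta}\Big):0\le\alpha\le1,\ 0\le b\le\eta\Big\}.$$
The map $\alpha\mapsto(1-\varepsilon)\alpha$ has Jacobian $1-\varepsilon$ and changes $\mathcal R$ by a set of area $O(\varepsilon)$. Since $s_\tau^-=O(\log m)$, removing the factor $1-\varepsilon$ changes the integral by $o(1)$. By Lemma 4.1,
$$\int_{\mathcal R}\Big(\partial_\alpha D-\frac{\partial_\beta D}{1-\eta}\Big)\le o(m).$$
The left side equals $\int_0^\eta\big[D(1,b,z)-D\big(0,b+\tfrac1{1-\eta},z\big)\big]\,db$. By monotonicity, $D(1,0,z)\le D(0,\bar\beta,z)+o(m)$, which is $o(m)$ by Theorem 5.1.

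Finally, $\mathrm{KL}(P_N\Vert Q_N)$ is nondecreasing in $N$, and $\Pr(\mathrm{Po}(zm)\ge n)\to1$. The result follows from (2). ∎

## 7. FROM ENTROPY TO TOTAL VARIATION

Theorem 6.1 controls only events that are exponentially unlikely under $Q_n$. To handle all events, we split a test into a low-degree part, which we treat directly, and a high-degree part, which we make exponentially small.

Let $\omega_s$ be the signed measure on patterns of $s$ keys induced by $(\mu-u)^{\otimes s}$, and let $\Vert\omega_s\Vert$ be the total mass of $|\omega_s|$. A *cycle* of a pattern is a cycle in the incidence graph of keys and cells. A *forest* is a simple pattern without cycles.

**Lemma 7.1.** *There is a constant $C$ such that, for $1\le s\le m$,*
$$\Vert\omega_s\Vert\le(Cs\theta_s/m)^s,\qquad\theta_s=\max\{(s/m)^{1/6},\,s^{-1/2}\}.$$
*For fixed $s$, the simple patterns with a cycle have $|\omega_s|$-mass $o(m^{-s})$. If $t\ge3$ and the layout is partitioned, then $\Vert\omega_s\Vert=o(m^{-s})$ for each fixed $s\ge1$.*

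*Proof.* Let $R_i$ be the operator on measures that resamples coordinate $i$ uniformly. By $t$-wise independence,
$$\mu-u=\sum_{A\subseteq[k],\,|A|>t}\ \prod_{i\in A}(\mathrm{Id}-R_i)\prod_{i\notin A}R_i\,\mu.$$
Call a pair $(j,i)\in[s]\times[k]$ a *slot*. Draw independent $x_j\sim\mu$ and $x'_j\sim u$ for $j\le s$. Each term of $(\mu-u)^{\otimes s}$ is indexed by a set $\mathcal A$ containing more than $t$ slots of every key. It is the expectation of an alternating sum of point masses, over all hybrids that use $x$ or $x'$ in each slot of $\mathcal A$ and use $x'$ elsewhere.

Two distinct slots *touch* if they use the same table and their sets of candidate values $\{x_{ji},x'_{ji}\}$ intersect. If a slot of $\mathcal A$ touches no other slot, then switching its value does not affect the pattern, and the alternating sum cancels. Hence $\Vert\omega_s\Vert\le4^{ks}\Pr(\mathcal G)$, where $\mathcal G$ is the event that every key has more than $t$ slots that touch other slots.

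Given an ordering of the keys, let $w_j$ be the largest of the following numbers that apply to key $j$:

- $(m/s)^{\min(2,r_j)}$, where $r_j$ is the number of its slots that touch earlier keys;
- $m^t/s$, if $t$ of its slots touch the same earlier key;
- $m$, if two of its slots touch each other.

By $t$-wise independence, the conditional mean of $w_j$ given the earlier keys is at most a constant $C_1$. So $\mathbf E\prod_jw_j\le C_1^s$ for every ordering. Let $\bar w_j$ be the geometric mean of $w_j$ over all orderings. By the AM–GM inequality, $\mathbf E\prod_j\bar w_j\le C_1^s$.

On $\mathcal G$, every key $j$ falls into one of three cases.

1. Two of its slots touch each other. Then $\bar w_j\ge m$.
2. At least $t$ of its slots touch a single other key. That key is earlier in half of the orderings, so $\bar w_j\ge m^{t/2}s^{-1/2}$.
3. Three of its slots touch other keys, which can be chosen not all equal. For an ordering and its reverse, the two values of $\min(2,r_j)$ sum to at least $2$. They sum to at least $3$ when $j$ lies between two of the chosen keys, which holds for at least a third of the orderings. So $\bar w_j\ge(m/s)^{7/6}$.

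In every case $\bar w_j\ge m/(s\theta_s)$, and Markov's inequality gives the first claim.

Now fix $s$, so that $\bar w_j=\Omega(m)$ for all $j$ on $\mathcal G$. If some hybrid is simple and has a cycle, then some key $j$ has two slots touching two different other keys. If this key is not in case 1, it is in case 3. If it is in case 1, then $w_j\ge(m/s)^2$ for at least a third of the orderings, and $\bar w_j=\Omega(m^{4/3})$. Either way, Markov's inequality bounds the relevant mass by $O(m^{-s-1/6})$.

Finally, in the partitioned layout case 1 cannot occur. For $t\ge3$, the other cases give $\bar w_j=\Omega(m^{7/6})$ for all $j$, proving the last claim. ∎

For $N=O(m)$, the lemma gives $\binom Ns\Vert\omega_s\Vert\le(C_2\theta_s)^s$. Hence there is a constant $\delta>0$ such that, with $d=\lfloor\delta m\rfloor$,
$$9^s\binom Ns\Vert\omega_s\Vert\le2^{-s}+(9C_2/\sqrt s)^s\qquad(1\le s\le2d).\tag{9}$$
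The right side is summable and does not depend on $m$.

For a function $f$ of the pattern and a set $S$ of keys, let $f_S$ be its conditional expectation under fully random hashing, given the locations of the keys in $S$. By symmetry, $f_S$ depends only on the pattern on $S$. Writing $\mu=u+(\mu-u)$ for each key gives
$$\mathbf E_Pf=\sum_S\langle\omega_{|S|},f_S\rangle,\tag{10}$$
where the term $S=\emptyset$ is $\mathbf E_Qf$. Below the threshold, this expansion can be truncated.

**Lemma 7.2.** *If $\kappa n/m\to\lambda\in(0,\lambda^*)$, then uniformly over functions $f$ from patterns of $n$ keys to $[0,1]$,*
$$\mathbf E_Pf=\sum_{|S|\le d}\langle\omega_{|S|},f_S\rangle+o(1).$$

*Proof.* Let $N=\lceil(1+\eta)n\rceil$, where $\eta>0$ and $(1+\eta)\lambda<\lambda^*$, and take $d$ as in (9). Define a function $\phi$ of $N$ keys by averaging $f$ over all ordered choices of $n$ distinct keys. Then $0\le\phi\le1$ and $\mathbf E_P\phi=\mathbf E_Pf$.

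We use the orthogonal Efron–Stein decomposition [7] under $u^{\otimes N}$. Its component on a set $S$ of keys is $\prod_{j\in S}(\mathrm{Id}-E_j)\prod_{j\notin S}E_j\,\phi$, where $E_j$ averages over key $j$. Each component is a function of the pattern. Write $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, where $\phi_{\rm lo}$ collects the components with $|S|\le d$. By linearity and exchangeability, $\mathbf E_P\phi_{\rm lo}$ is the sum in the statement. We must show that $\mathbf E_P\phi_{\rm hi}=o(1)$.

The squared norm of level $s$ of $\phi$ is $\binom ns/\binom Ns\le(n/N)^s$ times that of the symmetrization of $f$. Therefore
$$\mathbf E_Q\phi_{\rm hi}^2\le(n/N)^d.\tag{11}$$

Next, fix the locations of the keys in a set $S$. As a function of the other keys, $\phi_{\rm lo}$ is the sum over $F\subseteq S$ of the orthogonal projection of $\prod_{j\in F}(\mathrm{Id}-E_j)\prod_{j\in S\setminus F}E_j\,\phi$ onto levels at most $d-|F|$. The function being projected is bounded by $2^{|F|}$. The triangle inequality thus gives $(\phi_{\rm lo}^2)_S\le9^{|S|}$ pointwise.

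Apply (10) to $\phi_{\rm lo}^2$. This is a sum of functions of at most $2d$ keys each, so the terms with $|S|>2d$ vanish. By (9), $\mathbf E_P\phi_{\rm lo}^2=O(1)$. Since $\phi$ is bounded, also $\mathbf E_P\phi_{\rm hi}^2=O(1)$.

Let $\Lambda=dP_N/dQ_N$ and $M=(N/n)^{d/2}=e^{\Omega(m)}$. By Theorem 6.1, $\mathbf E_P(\log\Lambda)^+\le\mathrm{KL}(P_N\Vert Q_N)+1=o(m)$, and so $P_N(\Lambda>M)=o(1)$. Splitting on this event, and using Cauchy–Schwarz and (11),
$$|\mathbf E_P\phi_{\rm hi}|\le\big(M\,\mathbf E_Q\phi_{\rm hi}^2\big)^{1/2}+\big(P_N(\Lambda>M)\,\mathbf E_P\phi_{\rm hi}^2\big)^{1/2}=o(1).\qquad∎$$

*Proof of Theorem 2.1.* For part 2, Lemma 7.1 shows that the terms of each fixed size $s\ge1$ in Lemma 7.2 contribute $o(1)$ in total. By (9) and dominated convergence, $\mathbf E_Pf=\mathbf E_Qf+o(1)$ uniformly in $f$.

For part 1, pairwise independence shows that, whatever the earlier keys are, the next key violates simplicity with probability $O(1/m+n/m^2)=O(1/m)$. So simplicity has probability bounded away from zero under both laws.

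Let $f$ be the indicator of a set $\mathcal E$ of simple patterns, and fix $s$. For a pattern $\zeta$ on $s$ keys, let $N_\zeta$ count the ordered $s$-tuples of distinct keys with pattern $\zeta$. Since $\omega_s$ is symmetric in the keys,
$$\sum_{|S|=s}\langle\omega_s,f_S\rangle=\binom ns\sum_\zeta\omega_s(\zeta)\,\frac{\mathbf E_Q[fN_\zeta]}{\mathbf E_QN_\zeta}.$$
If $\zeta$ is not simple, the ratio is zero. Simple patterns with a cycle contribute $o(1)$ by Lemma 7.1.

If $\zeta$ is a forest with $r$ components, then $\mathbf E_QN_\zeta=\Theta(m^r)$. Disjoint tuples are independent, and the union of two overlapping copies has at most $2r-1$ components, so $\mathrm{Var}_Q\,N_\zeta=O(m^{2r-1})$. The ratio is therefore $Q_n(\mathcal E)+o(1)$.

By Lemma 7.2, (9) and dominated convergence, uniformly in $\mathcal E$,
$$P_n(\mathcal E)=c_mQ_n(\mathcal E)+o(1),\qquad c_m=\sum_{s=0}^d\binom ns\omega_s(\text{forests}).$$
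Dividing this by the same identity for the set of all simple patterns completes the proof. ∎

## 8. SOME SPECIFIC SCHEMES

Let $m\ge k$ be prime, let $h_1,\dots,h_t$ be independent fully random hash functions with range $\mathbb Z_m$, and let $f$ be any fixed function. Define
$$g_i(x)=h_1(x)+ih_2(x)+\dots+i^{t-1}h_t(x)+f(i)\bmod m,\qquad0\le i<k.$$
For $t=2$ these are the partition, double hashing and enhanced double hashing schemes of [9], with prime modulus. Vandermonde matrices are invertible, so the scheme is $t$-wise independent. Its support has size $m^t$, so both main theorems apply.

**Corollary 8.1.** *For these schemes, in either layout and at limiting load $\lambda>0$, the total variation distance between $P_n(\,\cdot\mid\text{simple})$ and $Q_n(\,\cdot\mid\text{simple})$ tends to $0$ if $\lambda<\lambda^*(k,t)$, and to $1$ if $\lambda>\lambda^*(k,t)$.*

The same holds over any finite field, with $k$ distinct field elements in place of $0,\dots,k-1$. For partitioned double hashing, simplicity just means that the pairs $(h_1(x),h_2(x))$ are distinct. In general, for a fixed key set, it is reached after $O(1)$ expected choices of the hash functions. For $t=2$, the thresholds are approximately as follows.

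| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\lambda^*(k,2)$ | 2.75 | 1.52 | 1.06 | 0.82 | 0.66 |
| keys per cell | 0.918 | 0.380 | 0.212 | 0.136 | 0.095 |

Below the threshold, every pattern property that holds with high probability under fully random hashing also holds with high probability under these schemes, given simplicity. For example, take $k=3$ and a shared table. Then the double hashing hypergraph has an empty 2-core below $0.818$ keys per cell, by [18]. Its edges are linearly independent over $\mathbb F_2$ below $0.9179$ keys per cell, by [3, 6]. More generally, for $t=k-1$ the equation $\Psi=0$ reads $\mathbf E[Z\mid Z>1]=k$, which defines the threshold of $k$-ary cuckoo hashing [13]. One hash function can thus be saved at every load below that threshold.

In such applications, $n$ counts all keys that may be inserted or queried. A Bloom filter with $k=6$ and eight bits per key has load $0.75$. The corollary therefore covers its joint behavior on the inserted keys and on any fixed set of further keys up to 8% as large.

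## 9. CONCLUSION

Below an explicit load, and given a simple pattern, $t$-wise independent locations reproduce the whole fully random collision pattern. In that range, a data structure that ignores addresses needs no separate analysis for double hashing modulo a prime. Above it, the pattern distinguishes every scheme built from $t$ hash values from fully random hashing. Particular statistics, such as the false positive probability in [9], can of course continue to agree.

We have not treated the critical load itself, growing $k$, or composite moduli for which double hashing fails to be pairwise independent. It would also be useful to have a rate of convergence in Theorem 2.1.

## REFERENCES

[1] M. Aizenman, R. Sims, and S. L. Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, Phys Rev B 68 (2003), 214403.

[2] X. Chen and S. Li, Rigorous low-degree implications for planted subgraph detection: Noise and treewidth, arXiv:2608.06279, 2026.

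[3] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, The rank of sparse random matrices, Proc 31st ACM-SIAM SODA, 2020; arXiv:1906.05757.

[4] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, Information-theoretic thresholds from the cavity method, Adv Math 333 (2018), 694–795.

[5] A. Coja-Oghlan, T. Kapetanopoulos, and N. Müller, The replica symmetric phase of random constraint satisfaction problems, arXiv:1802.09311, 2018.

[6] O. Dubois and J. Mandler, The 3-XORSAT threshold, Proc 43rd IEEE FOCS, 2002, pp. 769–778.

[7] B. Efron and C. Stein, The jackknife estimate of variance, Ann Statist 9 (1981), 586–596.

[8] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, and S. Tiegel, Rigorous implications of the low-degree heuristic, arXiv:2601.05850, 2026.

[9] A. Kirsch and M. Mitzenmacher, Less hashing, same performance: Building a better Bloom filter, Random Structures Algorithms 33 (2008), 187–218.

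[10] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, Sum of squares lower bounds for refuting any CSP, Proc 49th ACM STOC, 2017; arXiv:1701.04521.

[11] G. Last and M. Penrose, Lectures on the Poisson process, Cambridge University Press, 2017.

[12] M. Leconte, Double hashing thresholds via local weak convergence, Proc 51st Allerton Conf, 2013, pp. 131–137.

[13] M. Lelarge, A new approach to the orientation of random hypergraphs, Proc 23rd ACM-SIAM SODA, 2012; arXiv:1201.5335.

[14] G. Lueker and M. Molodowitch, More analysis of double hashing, Combinatorica 13 (1993), 83–96.

[15] M. Mitzenmacher, Balanced allocations and double hashing, Proc 26th ACM SPAA, 2014, pp. 331–342.

[16] M. Mitzenmacher, Arithmetic progression hypergraphs: Examining the second moment method, arXiv:1712.01781, 2017.

[17] M. Mitzenmacher, K. Panagiotou, and S. Walzer, Load thresholds for cuckoo hashing with double hashing, Proc 16th SWAT, 2018, pp. 29:1–29:9.

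[18] M. Molloy, Cores in random hypergraphs and Boolean formulas, Random Structures Algorithms 27 (2005), 124–135.
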